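# AN EXPLICIT LINEAR ARRAY FOR CORRELATION-AWARE SUPPORT DETECTION, NEARLY OPTIMAL FOR GAUSSIAN SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many sensors are needed to detect $K$ uncorrelated sources of unequal powers $p_k\ge p_{\min}$, at resolution $1/N$, from $L$ snapshots in white noise of known power $\sigma^2$? For Gaussian sources whose powers are known only within a constant factor, and worst-case error probability $\delta\le1/8$, we show that the answer is

$$\sqrt K+\frac{\sigma^2}{\gamma}+\sum_k\min\Big(1,\frac{p_k}{\gamma}\Big),\qquad \gamma=p_{\min}\sqrt{\frac{L}{\log(N/\delta)}},$$

up to a factor $N^{o(1)}$. We assume $L\gtrsim\log(N/\delta)$, at most $N$ sensors, and total power at most $N^{\log N}p_{\min}$. The lower bound holds for every measurement matrix whose columns are normalized like steering vectors. The upper bound is attained by an explicit linear array and a polynomial-time detector, for every placement of the sources, on or off a grid. In particular, $M$ sensors on a line can locate any $M^{2-o(1)}$ such sources at any fixed polynomial resolution.

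*Index Terms*— Joint Support Recovery, Sparse Arrays, Near-Far Effect, Expander Graphs, Correlation.

## 1. INTRODUCTION

Consider a linear array with at most $M$ sensors at positions $\Omega\subset\mathbb Z$. Sources with normalized directions $\Theta=\{\theta_1,\dots,\theta_K\}\subset\mathbb R/\mathbb Z$, $K\ge1$, produce the snapshots

$$\mathbf y[l]=\sum_{k=1}^K x_k[l]\,\mathbf a(\theta_k)+\mathbf w[l],\qquad l=1,\dots,L, \tag{1}$$

where $\mathbf a(\theta)=(\mathrm e(m\theta))_{m\in\Omega}$ and $\mathrm e(\theta)=\exp(2\pi i\theta)$. The goal is to find $\Theta$ at resolution $1/N$. When the directions are multiples of $1/N$, this is joint support recovery with an $M\times N$ measurement matrix $\mathbf A$.

Koochakzadeh and Pal [1] proved that on the order of $M^2$ bounded uncorrelated sources can be detected with an error probability that decays exponentially in $L$. They require $\mathbf A^*\odot\mathbf A$ to have full column rank, which forces $N\le M^2$. Their bound is informative only when $L$ exceeds $(\sum_kp_k/p_{\min})^2$, so one strong source can spoil it. This leaves two questions. What is the true trade-off between sensors, snapshots and powers? Can a physical array attain it when $N$ is much larger than $M^2$?

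In this paper, we answer both questions for Gaussian sources, up to a factor $N^{o(1)}$. The trade-off is governed by

$$D(\gamma)=\frac{\sigma^2}{\gamma}+\sum_{k=1}^K\min\Big(1,\frac{p_k}{\gamma}\Big). \tag{2}$$

This quantity is closely related to the effective interference of Tse and Hanly [2]. A source above the level $\gamma$ counts once, however strong it is. A weaker source counts in proportion to its power.

Theorem 1 gives an explicit array, depending only on $M\le N$, that succeeds whenever

$$M\ge\Lambda\big(\sqrt K+D(\gamma)\big),\qquad \Lambda=\exp\big(C_0\sqrt{\log N\log\log N}\big).$$

Here $C_0$ is an absolute constant and $\gamma$ is proportional to $p_{\min}\sqrt{L/\log(N/\delta)}$. The theorem needs $L\gtrsim\log(N/\delta)$ and the moment and power assumptions of Section 2, but not Gaussianity. Theorem 2 shows that for Gaussian sources of uncertain powers, no normalized measurement matrix can save more than a factor $N^{o(1)}$.

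The factor $\Lambda$ is very large at practical sizes. These results are therefore scaling laws, and we do not propose the array for deployment.

## 2. SIGNAL MODEL

We make the following assumptions on (1).

**(A1)** The snapshots are i.i.d., with $\mathbb E(\mathbf x\mathbf x^H)=\operatorname{diag}(p_1,\dots,p_K)$, $\mathbb E(\mathbf x\mathbf w^H)=\mathbf 0$ and $\mathbb E(\mathbf w\mathbf w^H)=\sigma^2\mathbf I$, where $\sigma>0$.

**(A2)** Let $\mathbf R=\mathbb E(\mathbf y\mathbf y^H)$. For some $\kappa\ge1$ and every Hermitian $\mathbf Q$,
$$\operatorname{Var}(\mathbf y^H\mathbf Q\mathbf y)\le\kappa\operatorname{tr}(\mathbf{QRQR}).$$

**(A3)** Every $p_k$ is at least $p_{\min}>0$, and $P:=\sigma^2+\sum_kp_k\le N^{\log N}p_{\min}$.

The detector knows $p_{\min}$, $\sigma^2$ and $\kappa$. It knows neither $K$ nor the powers. No separation between the directions is assumed.

**Remark 1.** *Write $\mathbf y=\mathbf B\mathbf v$, where $\mathbf v$ stacks the $x_k/\sqrt{p_k}$ and $\mathbf w/\sigma$. Put $\mathbf Q'=\mathbf B^H\mathbf Q\mathbf B$, so that $\|\mathbf Q'\|_F^2=\operatorname{tr}(\mathbf{QRQR})$. Then (A2) holds for every array in the following cases.*

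- *For circular Gaussian $\mathbf v$, it holds with $\kappa=1$.*
- *For independent centered entries, expanding the variance gives $\kappa=\max(2,\max_i\mathbb E|v_i|^4)$.*
- *In the model of [1], where $\|\mathbf x\|_2\le C_x$ and $\|\mathbf w\|_2\le C_w$, the bound $|\mathbf v^H\mathbf Q'\mathbf v|\le\|\mathbf v\|_2\|\mathbf Q'\mathbf v\|_2$ gives $\kappa=C_x^2/p_{\min}+C_w^2/\sigma^2$.*

**Remark 2.** *White noise acts as a uniformly spread source:*
$$\mathbf R=\int\mathbf a(\theta)\mathbf a(\theta)^H\,d\lambda(\theta),\qquad \lambda=\sum_kp_k\delta_{\theta_k}+\sigma^2d\theta .$$

For a function of one or two directions, $\|\cdot\|_\lambda$ denotes the norm in $L^2(\lambda)$ or $L^2(\lambda\times\lambda)$. The distance from $\theta$ to the nearest integer is written $\|\theta\|$. Logarithms are natural.

A detector *succeeds* if it returns a finite set whose Hausdorff distance from $\Theta$ is at most $1/(4N)$. For sources on the grid, rounding this set gives the exact support.

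## 3. REVIEW OF GUARANTEES FOR MORE SOURCES THAN SENSORS

1. *Structured arrays:* Nested and coprime arrays [3, 4] identify on the order of $M^2$ sources from the exact covariance. Finite-snapshot guarantees are known at separations of order $1/M^2$ [5, 6]. These arrays have aperture $O(M^2)$, and on much finer grids they need exponentially many snapshots in the worst case (Theorem 2(c)).

2. *Unstructured random matrices:* Fengler et al. [7] recover nearly $M^2$ sources using random spherical columns. Their bound for combinatorial maximum likelihood needs about $(K/M)^2(p_{\max}/p_{\min})^2$ snapshots, up to logarithms. Khanna and Murthy [8] analyze a constrained form of Sparse Bayesian Learning. Ramesh et al. [9] show that the rate $(K/M)^2$ is optimal, up to logarithms, for comparable powers and a fresh random matrix in each snapshot. These matrices are not array manifolds.

3. *Random arrays:* In a related scattering model, Hügel et al. [10] recover a *fixed* scene of about $M^2/\log^2N$ targets with high probability over the array. They leave open the restricted isometry property, which would cover all scenes at once. Uniform guarantees based on coherence [11, 12] stop at about $M$ sources.

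4. *Expanders:* Berinde et al. [13] showed that lossless expanders nearly preserve the $\ell_1$ norm of sparse vectors. Cheraghchi and Indyk [14] observed that the measurements of a *linear* expander can be computed from few Walsh–Hadamard samples. We use both ideas, with the expander of Kalev and Ta-Shma [15]. We also use the small-bias construction of Alon et al. [16], and windows like those in sparse Fourier algorithms [17].

To our knowledge, no published array locates every set of $M^{2-o(1)}$ sources at arbitrary polynomial resolution from polynomially many snapshots. Nor do we know of a guarantee for $K\gg M$ with the power dependence (2).

Our construction splits a hash function with about $M^2$ values into two halves, each measurable with about $M$ sensors. A hash bucket then becomes the cross-correlation of two beams. Some buckets are too noisy to give source powers directly. We use them instead to list candidates and to cancel the sidelobes of a third beam. This cancellation needs weights of size only about $1/M$, which keeps the snapshot count low.

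## 4. AN EXPLICIT LINEAR ARRAY

Throughout, $N$ exceeds an absolute constant and $\Lambda\le M\le N$. Put $\rho=\sqrt{\log N\log\log N}$. Let $q$ be the least prime exceeding $\exp\rho$, and set

$$n=\lceil\log N/\log q\rceil,\qquad r=\lceil\log^2N\rceil .$$

Then $q$, $n^n$ and $r^n$ are all $\exp O(\rho)$. Let $s$ be the largest even integer with $3q^{s+1}(16r)^n\le M$. For large $C_0$ we have $2\le s<n$. Define

$$M_1=\Big\lfloor\frac{q^{s-1}}{(128n^2)^s}\Big\rfloor,\qquad \mu=nq^{-s/2}.$$

By the maximality of $s$, there is an absolute constant $C_1$, independent of $C_0$, such that for large $C_0$

$$M_1\ge M\exp(-C_1\rho),\qquad 1/N\le\mu^2\le\exp(C_1\rho)/M. \tag{3}$$

**Sensor positions.** We call the vectors $z=(z_0,\dots,z_{n-1})\in\mathbb F_q^n$ *cells*. Let $F_z(X)=X^s\sum_jz_jX^j$. For $t\in\mathbb F_q$ and $t'\in\mathbb F_{q^{s/2}}$, define the $\mathbb F_q$-linear maps

$$\alpha_t(z)=\big(F_z^{(i)}(t)\big)_{0\le i<s},\qquad \beta_t(z)=\big(F_z^{(i)}(t)\big)_{s\le i<2s},\qquad \mathrm{ev}_{t'}(z)=\sum_jz_jt'^{\,j},$$

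where $F^{(i)}$ is the $i$th formal derivative. Write $\pi_t=(\alpha_t,\beta_t)$.

Let $\Xi\subset\mathbb F_q^n$ be the union of the row spaces of all the maps $\alpha_t$, $\beta_t$ and $\mathrm{ev}_{t'}$. Then $|\Xi|\le(2q+1)q^s$. Put $b_j=q^j$ for $j\le n-2$, and $b_{n-1}=\lceil N/q\rceil$. The array is

$$\Omega=\Big\{\sum_{j=0}^{n-1}m_jb_j\ :\ m\in\mathbb Z^n,\ \max_j|m_j|<8qr,\ (m\bmod q)\in\Xi\Big\}. \tag{4}$$

It has at most $(16r)^n|\Xi|\le M$ sensors. Since $\sum_jb_j\le4N/q$, its aperture is at most $64rN$.

Let $\mathcal V$ be the space of real functions on $\mathbb F_q^n$ that are linear combinations of the characters $\mathrm e(\xi\cdot z/q)$, $\xi\in\Xi$. It contains every real function of a single $\alpha_t(z)$, $\beta_t(z)$ or $\mathrm{ev}_{t'}(z)$. In particular, it contains all translates of

$$h(z)=q^{-s/2}\,\#\{t':\mathrm{ev}_{t'}(z)=0\}.$$

We have $h(0)=1$, and counting roots gives $0\le h(z)\le\mu$ for $z\ne0$.

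**Windows.** Let
$$g(\theta)=\Big(\frac{\sin 8\pi q\theta}{8q\sin\pi\theta}\Big)^{2r},\qquad \eta=q^n4^{-r}.$$
An *offset* is a vector $\omega$ whose $n$ entries lie in $\{i/(24qr):0\le i<24r\}$. There are $(24r)^n$ offsets. For each offset, define

$$g_z^\omega(\theta)=\prod_jg(b_j\theta-\omega_j-z_j/q),\qquad \tilde f^\omega(\theta)=\sum_zf(z)g_z^\omega(\theta),$$

$$I_z^\omega=\{\theta:\|b_j\theta-\omega_j-z_j/q\|\le1/(8q)\text{ for all }j\}.$$

Let $z^\omega(\theta)$ be the cell with entries $\lfloor q(b_j\theta-\omega_j)+1/2\rfloor\bmod q$. We omit $\omega$ when it is fixed.

**Lemma 1.** *The following hold.*

*(a) If $f\in\mathcal V$, then $\tilde f^\omega$ is a trigonometric polynomial with frequencies in $\Omega$.*

*(b) We have $0\le g_z\le1$, with $g_z\le\eta$ outside $I_z$. Moreover, $\sum_{z\ne z(\theta)}g_z(\theta)\le\eta$.*

*(c) Each $I_z$ has diameter at most $1/(4N)$.*

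*(d) For every $\theta$ there is an offset $\omega$ such that $z=z^\omega(\theta)$ satisfies $\theta\in I_z^\omega$ and $g_z^\omega(\theta)\ge2^{-n}$. The cells of $\theta$ for any two offsets differ by an element of $\{-1,0,1\}^n$.*

*Proof.* The function $g$ is a power of the normalized Fejér kernel. Its Fourier coefficients $\hat g(m)$ are therefore even in $m$, nonnegative, sum to one, and vanish for $|m|\ge8qr$.

(a) For $f(z)=\mathrm e(\xi\cdot z/q)$, summing over each $z_j$ gives
$$\tilde f(\theta)=\prod_j\Big(q\sum_{m\equiv\xi_j\ (\mathrm{mod}\ q)}\hat g(m)\,\mathrm e\big(m(b_j\theta-\omega_j)\big)\Big).$$
When $\xi\in\Xi$, all frequencies of this product belong to (4).

(b) Since $|\sin\pi\theta|\ge2\|\theta\|$, we have $g(\theta)\le4^{-r}$ for $\|\theta\|\ge1/(8q)$. Hence $g_z\le4^{-r}$ outside $I_z$. If $z\ne z(\theta)$, some argument in the product has distance at least $1/(2q)$ from the integers, so $\theta\notin I_z$. Sum over the at most $q^n$ such cells.

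(c) Let $\Delta\in[-1/2,1/2]$ represent the difference of two points of $I_z$. Then $\|b_j\Delta\|\le1/(4q)$ for all $j$, and in particular $|b_0\Delta|\le1/(4q)$. Suppose $|b_j\Delta|\le1/(4q)$. Since $b_{j+1}\le qb_j$, we get $|b_{j+1}\Delta|\le1/4$. Thus $|b_{j+1}\Delta|=\|b_{j+1}\Delta\|\le1/(4q)$. By induction, $|\Delta|\le1/(4qb_{n-1})\le1/(4N)$.

(d) The points $\omega_j+z_j/q$ run through all multiples of $1/(24qr)$. We can therefore bring every argument within $1/(48qr)$ of an integer, where $g\ge\cos(\pi/3)=1/2$. The last claim follows from $0\le q\omega_j<1$. □

The next lemma is a version of the expansion theorem of Kalev and Ta-Shma [15]. We include a proof by their method.

**Lemma 2.** *Let $\chi\in\{\alpha,\beta\}$ and $|V|\le M_1$, or let $\chi=\pi$ and $|V|\le M_1^2$, where $V$ is a set of cells. Then*
$$\sum_{t\in\mathbb F_q}|\chi_t(V)|\ge\tfrac{15}{16}\,q|V|.$$

*Proof.* Call $(F(t),\dots,F^{(m-1)}(t))$ the $m$-jet of $F$ at $t$. The maps $z\mapsto F_z$ and $z\mapsto F_z^{(s)}$ are injective, and these polynomials have degree less than $2n<q$. In each of the three cases, we are counting the $m$-jets of a family $\mathcal F$ of $|V|$ such polynomials. Here $m\in\{s,2s\}$ and $|\mathcal F|\le q^{m-1}/(128n^2)^m$.

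It suffices to find one $F\in\mathcal F$ whose jet differs from all the others for at least $15q/16$ values of $t$. We can then remove $F$ and induct.

Put $d=\lfloor q/(32n)\rfloor\ge q/(64n)$. For a polynomial $\Phi(Y_0,\dots,Y_{m-1})$ of total degree at most $d$, the identities
$$\Phi(F,F',\dots,F^{(m-1)})=0,\qquad F\in\mathcal F, \tag{5}$$
impose at most $q|\mathcal F|\le(d/m)^m<\binom{d+m}{m}$ linear conditions. So a nonzero solution exists. Choose one of least degree. It is not constant.

Let $Y_i$ be the last variable occurring in $\Phi$, and put $\Psi=\partial\Phi/\partial Y_i$. Since $d<q$, the polynomial $\Psi$ is nonzero. By minimality, $\Psi(F,\dots,F^{(i)})$ is a nonzero polynomial for some $F\in\mathcal F$. It has fewer than $2nd\le q/16$ roots.

Let $t$ be a non-root. Differentiating (5) $k\ge1$ times gives
$$\Psi(F,\dots,F^{(i)})\,F^{(i+k)}+\Phi_k(F,\dots,F^{(i+k-1)})=0,$$
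where $\Phi_k$ depends only on $\Phi$ and $k$. The same identities hold for every member of $\mathcal F$. By induction on $k$, a member with the same $m$-jet as $F$ at $t$ has the same derivatives of every order there. Taylor's formula, valid in degree less than $q$, shows that it equals $F$. □

**Lemma 3.** *Let $\chi$ and $V$ be as in Lemma 2. Suppose some pairs $(t,u)$ are forbidden, and that for each $z\in V$ the pair $(t,\chi_t(z))$ is forbidden for at most $q/4$ values of $t$. Then for every $c:V\to\mathbb R$ there are real weights $\psi_t(u)$, zero on forbidden pairs, such that*
$$\frac1q\sum_t\psi_t(\chi_t(z))=c(z)\quad(z\in V),\qquad |\psi_t(u)|\le2\|c\|_\infty .$$

*Proof.* We dualize the argument of [13]. Take $v\in\mathbb R^V$ and order $V$ by decreasing $|v(z)|$. Call $(z,t)$ a repeat if an earlier cell has the same image under $\chi_t$.

By Lemma 2, the first $k$ cells produce at most $qk/16$ repeats. Summation by parts shows that the sum of $|v(z)|$ over all repeats is at most $q\|v\|_1/16$. For a fixed $(t,u)$, the modulus of $\sum_{\chi_t(z)=u}v(z)$ is at least the sum of the moduli minus twice the contribution of the repeats. Hence

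$$\frac1q\sum_{(t,u)\text{ allowed}}\Big|\sum_{z\in V:\,\chi_t(z)=u}v(z)\Big|\ \ge\ \Big(\frac34-\frac18\Big)\|v\|_1\ \ge\ \frac{\|v\|_1}{2}.$$

The functions on $V$ obtainable from allowed weights bounded by 2 form a compact convex set. Its support function at $v$ is twice the left side, so it is at least $\|v\|_1$. The set therefore contains the unit cube. □

## 5. A SIDELOBE CANCELLATION BASED SUPPORT DETECTOR

For $f\in\mathcal V$, Lemma 1(a) lets us write $\tilde f^\omega(\theta)=\mathbf c^T\mathbf a(\theta)$. The corresponding *beam output* is $y^\omega(f)=\mathbf c^T\mathbf y$.

A *kernel* is a finite sum $W=\sum_if_i\otimes f_i'$, meaning $W(z,z')=\sum_if_i(z)f_i'(z')$, with $f_i,f_i'\in\mathcal V$. To a kernel and an offset we attach

$$\tilde W(\theta,\theta')=\sum_{z,z'}W(z,z')g_z(\theta)g_{z'}(\theta'),$$

$$Z^\omega(W)=\operatorname{Re}\sum_iy^\omega(f_i)\overline{y^\omega(f_i')}-\sigma^2\int\tilde W(\theta,\theta)\,d\theta .$$

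Fix $\delta\in(0,1)$ and put

$$\gamma=p_{\min}\sqrt{\frac{L}{\kappa\log(N/\delta)}},\qquad \epsilon=\frac{20p_{\min}}{\gamma},\qquad \tau=4^{-n}p_{\min},\qquad \gamma_0=\frac{\tau}{8\epsilon}. \tag{6}$$

Form $2J$ disjoint blocks of $\ell=\lfloor L/(2J)\rfloor$ snapshots, where $J=\lceil8\log(N^3/\delta)\rceil$. The *estimate* of a statistic is the median of $J$ block averages [18]. Steps 1–4 below use the first $J$ blocks, and Step 5 uses the others.

**Step 1 (loud beams).** For $\chi\in\{\alpha,\beta\}$, let $f_{t,u}^\chi$ be the indicator of $\{z:\chi_t(z)=u\}$. Call $(t,u)$ *$\chi$-loud* if the estimate of $|y^\omega(f^\chi_{t,u})|^2$ is at least $\gamma_0$ for some $\omega$.

**Step 2 (blocking).** For each $\chi\in\{\alpha,\beta\}$, start with $\mathcal B_\chi=\emptyset$. Call $(t,u)$ *$\chi$-blocked* if it is $\chi$-loud or $u\in\chi_t(\mathcal B_\chi)$. While some $z\notin\mathcal B_\chi$ has $(t,\chi_t(z))$ blocked for more than $q/8$ values of $t$, add $z$ to $\mathcal B_\chi$.

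Put $\mathcal B=\mathcal B_\alpha\cup\mathcal B_\beta$. Call a triple $(t,u,v)$ *blocked* if $(t,u)$ is $\alpha$-blocked or $(t,v)$ is $\beta$-blocked. By construction,

$$\text{if }z\notin\mathcal B,\text{ then }(t,\pi_t(z))\text{ is blocked for at most }q/4\text{ values of }t. \tag{7}$$

**Step 3 (candidates).** Call an unblocked triple *occupied* if the estimate of $Z^\omega(f^\alpha_{t,u}\otimes f^\beta_{t,v})$ is at least $\tau/2$ for some $\omega$. Let $T$ consist of the cells $z\notin\mathcal B$ for which every $(t,\pi_t(z))$ is blocked or occupied. Put
$$U=(T\cup\mathcal B)+\{-1,0,1\}^n.$$

**Step 4 (nulling and cancellation).** For each $\zeta\in U$, find weights with $|\psi_t|\le2\mu$ such that
$$f_\zeta(z)=h(z-\zeta)-\frac1q\sum_t\psi_t(\alpha_t(z))$$
equals 1 at $\zeta$ and vanishes on $\mathcal B\setminus\{\zeta\}$. Let $S_\zeta=f_\zeta-\mathbf 1_{\{\zeta\}}$ denote its sidelobes.

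Next find weights with $|\psi'_t|\le18\mu^2$, zero on blocked triples, such that the kernel
$$G_\zeta(z,z')=\frac1q\sum_t\psi'_t(\alpha_t(z),\beta_t(z'))$$
satisfies $G_\zeta(z,z)=S_\zeta(z)^2$ on $U\setminus\mathcal B$. Both tasks are linear programs. If either is infeasible, return the empty set. Otherwise put
$$W_\zeta=f_\zeta\otimes f_\zeta-G_\zeta.$$

**Step 5 (thresholding).** For each $\zeta\in U$ and each $\omega$ with $I_\zeta^\omega\neq\emptyset$, output one point of $I_\zeta^\omega$ if the estimate of $Z^\omega(W_\zeta)$ is at least $\tau/2$.

For the rest of this section we assume (A1)–(A3) and

$$L\ge160^2\kappa\log(N/\delta),\qquad M\ge\Lambda(\sqrt K+D),\qquad\text{where }D=D(\gamma). \tag{8}$$

Then $\epsilon\le1/8$, $\gamma_0\ge\tau$ and $\gamma/\gamma_0=160\cdot4^n$. Put $D_1=1281(96r)^nD$. By (3) and (8), a sufficiently large absolute constant $C_0$ ensures

$$32D_1+1\le M_1,\qquad 3^n(2\cdot3^nK+32D_1)\le M_1^2,\qquad 4^n\mu^2(1+D)\le10^{-5}. \tag{9}$$

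Moreover, $\eta P/\tau\le(4q)^n4^{-r}N^{\log N}$, where $(4q)^n\le N^2$ and $\log4>1$. So for large $N$,

$$\eta P\le\tau/200,\qquad\text{and in particular }\eta\le1/200. \tag{10}$$

For a fixed offset, write $z_k=z(\theta_k)$ and $\tilde p_k=p_k\,g_{z_k}(\theta_k)^2$. By Lemma 1(d), each source has $\tilde p_k\ge\tau$ for some offset. We need four further lemmas.

**Lemma 4.** *For any fixed kernel and offset,*
$$\Big|\mathbb EZ(W)-\sum_k\tilde p_kW(z_k,z_k)\Big|\le3\eta P\|W\|_\infty .$$
*With probability at least $1-\delta/N^3$, the estimate of $Z(W)$ is within $\epsilon\|\tilde W\|_\lambda$ of its mean.*

*Proof.* Up to its constant term, $Z(W)$ is a Hermitian form $\mathbf y^H\mathbf Q\mathbf y$ with
$$\mathbf a(\theta')^H\mathbf Q\mathbf a(\theta)=\tfrac12\big(\tilde W(\theta,\theta')+\tilde W(\theta',\theta)\big).$$
Remark 2 gives $\mathbb EZ(W)=\sum_kp_k\tilde W(\theta_k,\theta_k)$. By Lemma 1(b), the pairs $(z,z')\ne(z_k,z_k)$ have total weight at most $2\eta+\eta^2$ in $\tilde W(\theta_k,\theta_k)$. This proves the first claim.

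Remark 2 also gives
$$\operatorname{tr}(\mathbf{QRQR})=\iint|\mathbf a(\theta')^H\mathbf Q\mathbf a(\theta)|^2\,d\lambda(\theta)\,d\lambda(\theta')\le\|\tilde W\|_\lambda^2 .$$
By (A2) and Chebyshev's inequality, a block average errs by more than $2\sqrt{\kappa/\ell}\,\|\tilde W\|_\lambda$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $\exp(-J/8)\le\delta/N^3$. Finally, $J\le25\log(N/\delta)$ and $\ell\ge L/(4J)$ give $2\sqrt{\kappa/\ell}\le\epsilon$. □

Call an estimate *accurate* if it obeys the bound of Lemma 4. The statistic $|y(f)|^2$ differs from $Z(f\otimes f)$ by a constant. Its mean is $\|\tilde f\|_\lambda^2$, and an accurate estimate of it has relative error at most $\epsilon$.

Let $\mathcal E$ be the event that the estimates in Steps 1 and 3 are accurate for all offsets, pairs and triples, blocked or not.

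**Lemma 5.** *On $\mathcal E$, the following hold for $\chi\in\{\alpha,\beta\}$ and every offset.*

*(a) If $(t,u)$ is not $\chi$-loud, then $\|\tilde f^\chi_{t,u}\|_\lambda^2\le2\gamma_0$.*

*(b) $|\mathcal B_\chi|\le16D_1$.*

*(c) The function $\phi_\chi=\sum_{z\notin\mathcal B_\chi}g_z$ satisfies $\|\phi_\chi\|_\lambda^2\le3\gamma D$.*

*Proof.* Part (a) follows from $\epsilon\le1/8$. For the same reason, a loud pair has $\|\tilde f^\chi_{t,u}\|_\lambda^2\ge\gamma_0/2$ for some offset.

(b) Call a source *strong* if $p_k\ge\gamma$. There are at most $D$ strong sources. Removing them from $\lambda$ leaves a measure $\lambda_0$ of mass at most $\gamma D$.

Fix $t$ and $\omega$. The functions $\tilde f^\chi_{t,u}$ are nonnegative and sum to at most $1+\eta$, so
$$\sum_u\int(\tilde f^\chi_{t,u})^2\,d\lambda_0\le2\gamma D .$$
At most $D$ values of $u$ equal $\chi_t(z_k)$ for a strong source $k$. For every other $u$, the strong sources contribute at most $\eta^2P\le\gamma_0/4$ to $\|\tilde f^\chi_{t,u}\|_\lambda^2$. Hence at most $D+8\gamma D/\gamma_0\le1281\cdot4^nD$ values of $u$ reach $\gamma_0/2$. Summing over $t$ and $\omega$, there are at most $qD_1$ loud pairs.

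Each cell added in Step 2 blocks at most $7q/8$ new pairs. After $k\le M_1$ additions, Lemma 2 gives
$$\tfrac{15}{16}qk\le qD_1+\tfrac78qk,$$
so $k\le16D_1$. Since $16D_1<M_1$, the process never reaches $M_1$ additions, and (b) follows.

(c) The measure $\lambda_0$ contributes at most $2\gamma D$. Consider a strong source $k$. If $z_k\in\mathcal B_\chi$, then $\phi_\chi(\theta_k)\le\eta$. Otherwise some pair $(t,\chi_t(z_k))$ is not loud, and (a) gives $\tilde p_k\le2\gamma_0$. In both cases,
$$p_k\phi_\chi(\theta_k)^2\le4\gamma_0+2\eta^2P\le5\gamma_0 .$$
The total is at most $2\gamma D+5\gamma_0D\le3\gamma D$. □

**Lemma 6.** *On $\mathcal E$, the set $U$ contains $z^\omega(\theta_k)$ for all $k$ and $\omega$, and $|U|\le M_1^2$.*

*Proof.* Consider an unblocked triple $(t,u,v)$ and an offset. By Lemmas 4 and 5(a), the estimate in Step 3 differs from $\sum_{k:\,\pi_t(z_k)=(u,v)}\tilde p_k$ by at most
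$$2\epsilon\gamma_0+3\eta P\le3\tau/8 .$$

Given a source $k$, choose an offset with $\tilde p_k\ge\tau$. Every unblocked triple $(t,\pi_t(z_k))$ is then occupied, so $z_k\in T\cup\mathcal B$. By Lemma 1(d), the cells of $\theta_k$ for all offsets lie in $U$.

Conversely, an occupied triple must equal $(t,\pi_t(z^\omega(\theta_k)))$ for some $k$ and $\omega$. Each source has at most $3^n$ distinct cells, so at most $3^nKq$ triples are occupied. For $T'\subset T$ with $|T'|\le M_1^2$, Lemma 2 and (7) give
$$\tfrac{15}{16}|T'|\le3^nK+\tfrac14|T'| .$$
Thus $|T'|\le2\cdot3^nK<M_1^2$. Taking $|T'|=\min(|T|,M_1^2)$ shows that $|T|\le2\cdot3^nK$. The bound on $|U|$ now follows from Lemma 5(b) and (9). □

**Lemma 7.** *On $\mathcal E$, Step 4 is feasible. Fix $\zeta\in U$ and an offset, and let $\nu=\sum_{k:\,z_k=\zeta}\tilde p_k$. Then an accurate estimate $\hat Z$ of $Z(W_\zeta)$ satisfies*
$$|\hat Z-\nu|\le\nu/4+\tau/8 .$$

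*Proof.* We have $|\mathcal B\cup\{\zeta\}|\le M_1$. Apply Lemma 3 to this set with $\chi=\alpha$ and nothing forbidden, taking $c(\zeta)=0$ and $c(z)=h(z-\zeta)$ elsewhere. This gives the weights $\psi_t$. For any feasible choice of them, $S_\zeta$ vanishes on $\mathcal B\cup\{\zeta\}$ and $|S_\zeta|\le3\mu$ everywhere.

Next apply Lemma 3 with $\chi=\pi$, $V=U\setminus\mathcal B$ and $c=S_\zeta^2$, forbidding the blocked triples. Its hypotheses hold by (7) and Lemma 6. This gives the weights $\psi'_t$. Since they vanish on blocked triples,

$$G_\zeta(z,z')=0\quad\text{if }z\in\mathcal B_\alpha\text{ or }z'\in\mathcal B_\beta. \tag{11}$$

*The mean.* By (11), the identity $G_\zeta(z,z)=S_\zeta(z)^2$ also holds on $\mathcal B$, where both sides vanish. Hence $W_\zeta(z,z)=\mathbf 1_{\{\zeta\}}(z)$ on all of $U$. Also $\|W_\zeta\|_\infty\le1+18\mu^2\le2$. Every $z_k$ lies in $U$, so Lemma 4 gives
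$$|\mathbb EZ(W_\zeta)-\nu|\le6\eta P .$$

*The fluctuation.* The properties of $S_\zeta$ and (11) give the pointwise bounds
$$|\tilde f_\zeta|\le g_\zeta+3\mu\phi_\alpha,\qquad |\tilde G_\zeta(\theta,\theta')|\le18\mu^2\phi_\alpha(\theta)\phi_\beta(\theta').$$
By Lemma 5(c),
$$\|\tilde W_\zeta\|_\lambda\le\|\tilde f_\zeta\|_\lambda^2+\|\tilde G_\zeta\|_\lambda\le2\|g_\zeta\|_\lambda^2+108\mu^2\gamma D .$$
Lemma 1(b,c) gives $\|g_\zeta\|_\lambda^2\le\nu+\eta^2P+\sigma^2/N$. By (2) and (3), $\sigma^2/N\le\mu^2\gamma D$. Using $\epsilon\le1/8$ and $\epsilon\gamma=20p_{\min}$, we obtain
$$|\hat Z-\nu|\le\nu/4+7\eta P+2200\mu^2Dp_{\min}.$$
By (9) and (10), each of the last two terms is at most $\tau/16$. □

We can now state the main result.

**Theorem 1.** *There are absolute constants $C_0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\Lambda=\exp(C_0\sqrt{\log N\log\log N})$, and let $\Lambda\le M\le N$. The array (4) has at most $M$ sensors and aperture $O(N\log^2N)$. Suppose that (A1)–(A3) hold, that $\delta\in(0,1)$ and $L\ge160^2\kappa\log(N/\delta)$, and that*

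$$M\ \ge\ \Lambda\Big(\sqrt K+\frac{\sigma^2}{\gamma}+\sum_{k=1}^K\min\Big(1,\frac{p_k}{\gamma}\Big)\Big),\qquad \gamma=p_{\min}\sqrt{\frac{L}{\kappa\log(N/\delta)}}.$$

*Then, for every choice of directions, the detector succeeds with probability at least $1-\delta$. The number of operations needed to construct the array and run the detector is polynomial in $N$ and $L$.*

*Proof.* The number of estimates is at most
$$(24r)^n(2q^{s+1}+q^{2s+1}+q^n)\le N^3 .$$
The kernels of Steps 1 and 3 are deterministic. Those of Step 5 are deterministic once we condition on the first $J$ blocks. By Lemma 4 and the union bound, all estimates are accurate with probability at least $1-\delta$. Assume that they are.

For a source $\theta_k$, take the offset from Lemma 1(d) and put $\zeta=z_k\in U$. Then $\theta_k\in I_\zeta$ and $\nu\ge\tau$. Lemma 7 gives $\hat Z\ge5\tau/8$, so a point of $I_\zeta$ is output.

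If a set $I_\zeta^\omega$ contains no source, then $\nu\le\eta^2P\le\tau/200$. Lemma 7 gives $\hat Z<\tau/2$, so nothing is output for it.

By Lemma 1(c), the output is within Hausdorff distance $1/(4N)$ of $\Theta$. Finally, there are at most $qN$ cells, and all the sets, beams and rational linear programs involved have size polynomial in $N$. □

## 6. LOWER BOUNDS FOR ARBITRARY MEASUREMENT MATRICES

We now consider $\mathbf y=\mathbf A\mathbf x+\mathbf w$, where $\mathbf A\in\mathbb C^{M\times N}$ is any matrix whose columns satisfy $\|\mathbf a_i\|_2^2\le M$. The sources and noise are independent circular Gaussians. This includes every linear array with sources on the grid.

Fix $2\le K\le N$ and a power profile $p_1\ge\dots\ge p_K=p_{\min}$, and let $D$ be given by (2). Let $\mathcal C$ be the class of scenes with between 1 and $K$ active columns, in any positions, whose $k$th largest power lies in $[p_{\min},3p_k]$ for each $k$. The lower bounds use only scenes whose powers are within a factor 3 of the profile, with the weakest source possibly absent.

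**Theorem 2.** *Suppose a detector recovers the support with error probability at most $\delta\le1/8$ on every scene in $\mathcal C$. Then the following hold.*

*(a) $M\ge\sqrt K$.*

*(b) $M\ge D(\gamma_*)/3$, where $\gamma_*=p_{\min}\max\big\{2,\sqrt{L/\log(1/(4\delta))}\big\}$.*

*(c) If $\mathbf A$ comes from a linear array of aperture at most $N/(2\pi)$, then*
$$L\ge\frac{4^{K-1}\sigma^4}{(MKp_{\min})^2}\log\frac1{4\delta}.$$

*Proof.* The Bretagnolle–Huber inequality [19, Ch. 2] states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$, where KL is the Kullback–Leibler divergence between the hypotheses. Let two scenes in $\mathcal C$ have different supports, and let $\mathrm{KL}_1$ be their divergence per snapshot. Then
$$L\cdot\mathrm{KL}_1\ge\log(1/(4\delta)). \tag{12}$$

(a) Take real coefficients $c_k$ on $K$ columns, scaled and labeled so that $c_K=1\ge|c_k|$. Give column $K$ the power $p_{\min}$, and each other column $k$ the power $2p_k$. Subtracting $p_{\min}c_k$ from each power gives a second scene in $\mathcal C$, in which column $K$ is inactive. The two covariances differ by
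$$\boldsymbol\Delta=p_{\min}\sum_kc_k\mathbf a_k\mathbf a_k^H. \tag{13}$$
The Hermitian matrices have real dimension $M^2$. If $K>M^2$, we can therefore choose $c$ with $\boldsymbol\Delta=\mathbf 0$, contradicting (12).

(b) Assign the powers $p_1,\dots,p_K$ to $K$ fixed columns in the order that maximizes $\det\mathbf R$. Let $\mathbf a_k$ be the column with power $p_k$, and put $u_k=\mathbf a_k^H\mathbf R^{-1}\mathbf a_k$. Label the sources of power $p_{\min}$ so that $u:=u_K$ is the smallest of their values.

Suppose $d=p_k-p_{\min}>0$. Exchanging the powers of sources $k$ and $K$ multiplies $\det\mathbf R$ by
$$(1+du)(1-du_k)+d^2|\mathbf a_k^H\mathbf R^{-1}\mathbf a_K|^2 .$$
This factor is at most 1, so $u_k\ge u/(1+du)\ge u/(1+p_ku)$. The same bound holds when $d=0$, by our labeling. Hence
$$M\ge\sum_kp_ku_k\ge\sum_k\frac{p_ku}{1+p_ku}\ge\frac12\sum_k\min(1,p_ku).$$
Since $\mathbf R\succeq\sigma^2\mathbf I$, we also have $\sigma^2u\le M$. Together these give
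$$\sigma^2u+\sum_k\min(1,p_ku)\le3M. \tag{14}$$

Now remove source $K$, and put $v=p_{\min}u$. The divergence of the new scene from the old one is $-v-\log(1-v)$, which is at most $v^2$ when $v\le1/2$. So (12) forces $u\ge1/\gamma_*$, and (14) gives the claim.

(c) This is the classical finite-difference obstruction to super-resolution [20]. In (13), take $K$ consecutive grid points. Let their coefficients be the numbers $(-1)^i\binom{K-1}{i}$, $0\le i<K$, divided by one of largest modulus. That modulus is at least $2^{K-1}/K$.

Every lag $m$ of the array satisfies $|1-\mathrm e(m/N)|\le1$. By the binomial theorem, each entry of $\boldsymbol\Delta$ is at most $p_{\min}K2^{1-K}$ in modulus. If $\mathbf R$ and $\mathbf R'$ are the two covariances, the two directed divergences sum to
$$\operatorname{tr}(\mathbf R^{-1}\boldsymbol\Delta\mathbf R'^{-1}\boldsymbol\Delta)\le\|\boldsymbol\Delta\|_F^2/\sigma^4 .$$
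The claim follows from (12). □

**Corollary 1.** *Let $N$ be sufficiently large, $\delta\le1/8$ and $L\ge160^2\log(N/\delta)$. Put*
$$M_0=\sqrt K+D\Big(p_{\min}\sqrt{L/\log(N/\delta)}\Big).$$
*Assume that $3\Lambda M_0\le N$ and that all scenes in $\mathcal C$ satisfy (A3). Let $M_{\rm mat}$ be the fewest rows of a normalized matrix, and $M_{\rm arr}$ the fewest sensors of a linear array, that allow error probability at most $\delta$ throughout $\mathcal C$. Then*
$$\frac{M_0}{7\sqrt{\log N}}\ \le\ M_{\rm mat}\ \le\ M_{\rm arr}\ \le\ \lceil3\Lambda M_0\rceil .$$

*Proof.* For each scene in $\mathcal C$, the quantity (2) is at most three times its value for the profile. Theorem 1 with $\kappa=1$ gives the upper bound.

For the lower bound, note that
$$1\le\gamma_*/\gamma=\sqrt{\log(N/\delta)/\log(1/(4\delta))}\le2\sqrt{\log N}.$$
Since $\gamma D(\gamma)$ is nondecreasing in $\gamma$, we have $D(\gamma)\le2\sqrt{\log N}\,D(\gamma_*)$. Now apply Theorem 2(a,b). □

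**Remark 3.** *Consider Gaussian sources with powers in $[p_{\min},3p_{\min}]$ and $\sigma^2\le Kp_{\min}$, where $6M<K\le(M/2\Lambda)^2$ and $K\le N$. On the array (4), $O(\Lambda^2(K/M)^2\log(N/\delta))$ snapshots suffice. Every normalized matrix needs at least $(K/3M)^2\log(1/(4\delta))$. The best error exponent is thus $(M/K)^2$, up to a factor $N^{o(1)}$.*

## 7. CONCLUSION

We studied the number of sensors needed to detect uncorrelated sources of unequal powers from finitely many snapshots. For Gaussian sources in the regime of Corollary 1, this number is $\sqrt K+D(\gamma)$ up to a factor $N^{o(1)}$. The first term is the cost of identifiability, and the second is the cost of interference and noise. Within the same factor, nothing is lost by requiring an explicit linear array, a polynomial-time detector, or a guarantee for all off-grid directions. We do not know whether $\Lambda$ can be reduced to a power of $\log N$.
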